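\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diam}{diam}

\title{Gradients on Solution Sets of Fr\'echet Differentiable Quasiconvex Problems:\\ Faces and a Golden Ratio Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a result of Ivanov, the gradient of a continuously differentiable quasiconvex function vanishes either at all of its minimizers over a convex set or at none. We study this alternative for functions of $n\ge2$ variables that are only Fr\'echet differentiable. The solutions with nonzero gradient form a face of the solution set, and the reciprocal of the length of the gradient is affine on this face. Conversely, every compact convex set with empty interior, every nonempty face of it and every positive affine function on that face occur together. The alternative is restored if the first-order Taylor remainder is $O(t^2)$ at one nonstationary solution, or $o(t^\tau)$ at every solution, where $\tau=(1+\sqrt5)/2$. Both conditions are sharp. For compact solution sets and every $p>1$, we characterize the proper faces that occur with pointwise remainder $O(t^p)$. For $p=\tau$ they are exactly the exposed ones.
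\end{abstract}

\section{Introduction}

Mangasarian \cite{man88} showed that the gradient of a smooth convex function is the same at all of its minimizers over a convex set. This makes it possible to recover all solutions from one of them. Versions for wider classes of functions were given by Jeyakumar and Yang \cite{jey95}, Penot \cite{pen03} and Ivanov \cite{iva13}, among others. Suzuki and Kuroiwa \cite{suz15,suz17} treated quasiconvex programs by means of generalized subdifferentials.

For the ordinary gradient, Ivanov \cite{iva18} obtained the following \emph{gradient alternative}. If the objective is quasiconvex and continuously differentiable, then its gradient either vanishes at every solution, or is nonzero and has the same direction at every solution. His descriptions of the solution set, with and without Lagrange multipliers, rest on this fact. It was later applied to second-order pseudoconvex programs \cite{iva18b}, and the constancy of the direction was carried over to interval-valued programs \cite{mis23}. The statement about the direction needs only Fr\'echet differentiability \cite[Lemma 2.5]{iva18}. One may therefore ask whether continuity of the gradient is needed at all, and what can replace it.

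We answer both questions. The nonstationary solutions of a Fr\'echet differentiable quasiconvex program form a face $F$ of the solution set $K$, and $1/\norm{\nabla f}$ is affine on $F$ (Theorem \ref{th-face}). When $K$ is compact and lies in a hyperplane, there is no further restriction (Theorem \ref{th-real}). In particular, the alternative can fail, and the formulas of \cite{iva18} can return any prescribed nonempty face in place of $K$.

The main result, Theorem \ref{th-main}, determines how regular such a counterexample can be. A special case reads as follows. Let $0<\alpha<1$, and let $F$ be a nonempty proper face of a compact convex set $K$ with empty interior. The pair $(K,F)$ occurs for an objective whose first-order Taylor remainder is $O(t^{1+\alpha})$ at each point if and only if
\[
\liminf_{\varepsilon\downarrow0}\frac{\dist(x+\varepsilon(x-y),K)}{\varepsilon^{1/\alpha-\alpha}}>0
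\quad\text{for all }x\in F,\ y\in K\setminus F.
\]
Consequently, the largest possible exponent $1+\alpha$ is the golden ratio, and it is attained exactly by the exposed faces.

Section \ref{s2} contains the necessary conditions, which hold for arbitrary solution sets. Section \ref{s3} contains the constructions, which are given for compact solution sets. Section \ref{s4} relates the results to earlier work.

\section{The Gradient on the Solution Set of a Quasiconvex Program}\label{s2}

In this section $\Gamma\subseteq\R^n$ is open and convex, $S\subseteq\Gamma$ is convex, and $f:\Gamma\to\R$ is Fr\'echet differentiable and quasiconvex. The last word means that $f(z)\le\max\{f(x),f(y)\}$ whenever $z$ lies on a segment $[x,y]\subseteq\Gamma$. We study the problem

\bigskip
Minimize $f(x)$ over $x\in S$. \hfill (P)
\bigskip

\noindent
Its solution set $\bar S$ is convex, and we assume that it is nonempty. Put
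\[
\bar S_+:=\{x\in\bar S\mid\nabla f(x)\ne0\},\qquad \tau:=(1+\sqrt5)/2 .
\]
Since $f$ is constant on segments in $\bar S$,
\begin{equation}\label{orth}
\nabla f(x)^T(y-x)=0\quad\text{for all }x,y\in\bar S.
\end{equation}

\begin{definition}
For $x\in\Gamma$ and small $t>0$, let
\[
\omega_x(t):=\sup_{\norm v\le t}|f(x+v)-f(x)-\nabla f(x)^Tv|.
\]
We say that $f$ has \emph{order $p>1$ at $x$} iff $\omega_x(t)=O(t^p)$ as $t\downarrow0$.
\end{definition}

This is a pointwise condition of the kind used by Calder\'on and Zygmund \cite{cal61}. The constant may depend on $x$, so the condition does not force $\nabla f$ to be continuous, even when it holds at every point.

A convex subset $F$ of a convex set $K$ is a \emph{face} iff it contains the endpoints of every segment in $K$ whose relative interior meets $F$. In this case $K\cap\aff F=F$. The face is \emph{proper} iff $F\ne K$. It is \emph{exposed} iff it is the zero set in $K$ of an affine function that is nonnegative on $K$. We write $\ri$ for the relative interior and refer to \cite{roc70} for standard facts on convex sets. For $x,y\in K$ and $\varepsilon>0$, put
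\begin{equation}\label{dist}
d_K(x,y;\varepsilon):=\dist(x+\varepsilon(x-y),K)\le\varepsilon\norm{x-y}.
\end{equation}

\begin{definition}
A nonempty proper face $F$ of $K$ is \emph{of type $r>0$} iff
\[
\liminf_{\varepsilon\downarrow0}\varepsilon^{-r}d_K(x,y;\varepsilon)>0\quad\text{for all }x\in F,\ y\in K\setminus F.
\]
\end{definition}

By \eqref{dist}, this is possible only for $r\ge1$.

\begin{lemma}\label{l-exposed}
A nonempty proper face $F$ of a compact convex set $K$ is of type $1$ if and only if it is exposed.
\end{lemma}
\begin{proof}
Let the affine function $b$ expose $F$, with $\norm{\nabla b}=1$. For $x\in F$ and $y\in K\setminus F$ we have $b(x+\varepsilon(x-y))=-\varepsilon b(y)<0$. Hence $d_K(x,y;\varepsilon)\ge\varepsilon b(y)$.

Conversely, let $F$ be of type $1$. Take $x_0\in\ri F$ and a relative interior point $c_0$ of the cone
\[
Q:=\{c\mid c^T(z-x_0)\ge0\text{ for all }z\in K\}.
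\]
The function $c_0^T(\cdot-x_0)$ vanishes on $F$. Let $y\in K\setminus F$. As $\varepsilon\downarrow0$, the quotient $d_K(x_0,y;\varepsilon)/\varepsilon$ tends to the distance from $x_0-y$ to the closed cone generated by $K-x_0$. This distance is therefore positive, and separation gives $c\in Q$ with $c^T(y-x_0)>0$. Since $c_0-\delta c\in Q$ for small $\delta>0$, we get $c_0^T(y-x_0)>0$. Thus $F$ is exposed.
\end{proof}

\begin{theorem}\label{th-face}
The set $\bar S_+$ is a face of $\bar S$. If it is nonempty, then there are a unit vector $u$ and an affine function $\ell:\bar S_+\to(0,\infty)$ such that
\[
\nabla f(x)=u/\ell(x)\quad\text{for all }x\in\bar S_+,
\]
and $\bar S$ lies in a hyperplane orthogonal to $u$.
\end{theorem}
\begin{proof}
Let $x,y\in\bar S$, $0<\theta<1$ and $z=(1-\theta)x+\theta y$. For $v,w\in\R^n$ and small $t>0$,
\[
f\big(z+t[(1-\theta)v+\theta w]\big)\le\max\{f(x+tv),f(y+tw)\}.
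\]
Subtract the optimal value, divide by $t$ and let $t\downarrow0$. This gives
\[
\nabla f(z)^T[(1-\theta)v+\theta w]\le\max\{\nabla f(x)^Tv,\nabla f(y)^Tw\}.
\]
By separation, a linear functional of $(v,w)$ that is dominated by the maximum of two linear functionals is a convex combination of them. So there is $\mu\in[0,1]$ with
\begin{equation}\label{mu}
(1-\theta)\nabla f(z)=(1-\mu)\nabla f(x),\qquad\theta\nabla f(z)=\mu\nabla f(y).
\end{equation}
If $x,y\in\bar S_+$, then at least one right-hand side is nonzero, so $z\in\bar S_+$. If $z\in\bar S_+$, then $0<\mu<1$, and $\nabla f(x)$, $\nabla f(y)$ are positive multiples of $\nabla f(z)$. Hence $\bar S_+$ is a face, and the gradient has one direction $u$ on it. For $z\in\bar S_+$, take norms in \eqref{mu} and eliminate $\mu$:
\[
\frac1{\norm{\nabla f(z)}}=\frac{1-\theta}{\norm{\nabla f(x)}}+\frac\theta{\norm{\nabla f(y)}}.
\]
Thus $\ell:=1/\norm{\nabla f}$ is affine on $\bar S_+$. The last claim follows from \eqref{orth}.
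\end{proof}

In view of this theorem, the gradient alternative says exactly that $\bar S_+=\emptyset$ or $\bar S_+=\bar S$.

Fix $\bar x\in\bar S_+$, and write $A(x)=\nabla f(x)^T(\bar x-x)$ and $B(x)=\nabla f(\bar x)^T(x-\bar x)$. The sets $S_1,\dots,S_5$ of \cite{iva18} consist of the points $x\in S$ with $\nabla f(x)\ne0$ at which, respectively,
\[
A=0,\qquad A\ge0,\qquad A=B,\qquad A\ge B,\qquad A=B=0.
\]
The sets $\hat S_1$ and $\hat S_2$ consist of the points $x\in S$ at which $\nabla f(x)$ is a positive multiple of $\nabla f(\bar x)$ and, respectively, $B=0$ or $B\le0$.

\begin{corollary}\label{c-sets}
Each of the sets $S_1,\dots,S_5,\hat S_1,\hat S_2$ equals $\bar S_+$.
\end{corollary}
\begin{proof}
All seven sets contain $\bar S_+$, by \eqref{orth} and Theorem \ref{th-face}. All are contained in $S_2$; for $S_3$ and $S_4$ this uses $B\ge0$ on $S$. The remaining step is Ivanov's argument. Let $x\in S_2$, and assume $f(\bar x)<f(x)$. Then $f(\bar x+\delta\nabla f(x))<f(x)$ for some $\delta>0$. By quasiconvexity, the derivative of $f$ at $x$ towards this point is nonpositive. That is, $A(x)+\delta\norm{\nabla f(x)}^2\le0$, which contradicts $x\in S_2$.
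\end{proof}

The next lemma is the source of the thresholds. It shows that flatness at a stationary solution forces a large remainder at a nonstationary one.

\begin{lemma}\label{l-key}
Let $x\in\bar S_+$, $y\in\bar S\setminus\bar S_+$ and $G=\norm{\nabla f(x)}$. There is $\varepsilon_0\in(0,1]$ such that, for $0<\varepsilon\le\varepsilon_0$ and $0<t\le\varepsilon_0\varepsilon$,
\begin{equation}\label{key}
\omega_y(3t/\varepsilon)\le Gt\quad\Longrightarrow\quad Gt^2\le2\,d_{\bar S}(x,y;\varepsilon)\,\omega_x(3t).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $x=0$, $f(x)=0$ and $G=1$. Put $u=\nabla f(0)$ and $d=d_{\bar S}(0,y;\varepsilon)$. Let $z_0$ be the point of the closure of $\bar S$ nearest to $-\varepsilon y$, and put $w=z_0+\varepsilon y$. Then $\norm w=d$, $\norm{z_0}\le2\varepsilon\norm y$, and $u^Tw=0$ by \eqref{orth}.

Choose $\varepsilon_0$ so small that $z_0$ and the balls in the definitions of $\omega_x(3t)$ and $\omega_y(3t/\varepsilon)$ lie in $\Gamma$, and that $\omega_x(3t)<t/4$ for $0<t\le\varepsilon_0$. By continuity of $f$ and the hypothesis in \eqref{key},
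\[
f(tu)\le t+\omega_x(t),\qquad f(z_0)=0,\qquad f(y+3tu/\varepsilon)\le t.
\]
Let $0<\lambda\le1/2$ satisfy $\lambda d\le t$. Form the following convex combination of these three points:
\[
z=(1-\lambda-\lambda\varepsilon)tu+\lambda z_0+\lambda\varepsilon(y+3tu/\varepsilon)=t[1+\lambda(2-\varepsilon)]u+\lambda w.
\]
We have $\norm z\le3t$ and $u^Tz\ge t+\lambda t$. Quasiconvexity gives
\[
t+\lambda t-\omega_x(3t)\le f(z)\le t+\omega_x(t),
\]
and so $\lambda t\le2\omega_x(3t)<t/2$. Therefore $\lambda=1/2$ cannot satisfy $\lambda d\le t$, which means that $d>2t$. The choice $\lambda=t/d$ is then allowed, and it proves \eqref{key}.
\end{proof}

For $1<p<2$ and $q>1$, put
\begin{equation}\label{r}
r(p,q):=\frac{q(2-p)}{q-1}.
\end{equation}
Note that $r(p,q)\ge1$ if and only if $q(p-1)\le1$, and that $r(\tau,\tau)=1$.

\begin{theorem}\label{th-nec}
\begin{enumerate}
\item[(a)] If $\liminf_{t\downarrow0}\omega_x(t)/t^2<\infty$ at some $x\in\bar S_+$, then $\bar S_+=\bar S$.
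\item[(b)] Let $\emptyset\ne\bar S_+\ne\bar S$, $1<p<2$ and $q>1$. Suppose that $f$ has order $p$ at each point of $\bar S_+$ and order $q$ at each point of $\bar S\setminus\bar S_+$. Then $\bar S_+$ is a face of type $r(p,q)$. In particular, $q(p-1)\le1$.
\item[(c)] If $\omega_x(t)=o(t^\tau)$ at every $x\in\bar S$, then $\bar S_+=\emptyset$ or $\bar S_+=\bar S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $x\in\bar S_+$ and $y\in\bar S\setminus\bar S_+$. Put $G=\norm{\nabla f(x)}$ and $d(\varepsilon)=d_{\bar S}(x,y;\varepsilon)$.

(a) Fix $\varepsilon\le\varepsilon_0$. Since $f$ is differentiable at $y$, the hypothesis in \eqref{key} holds for all small $t$. With \eqref{dist} we obtain
\[
\liminf_{t\downarrow0}\frac{\omega_x(3t)}{t^2}\ge\frac G{2\varepsilon\norm{x-y}}.
\]
Letting $\varepsilon\downarrow0$ shows that $\omega_x(t)/t^2\to\infty$. So under the assumption of (a) no such $y$ exists.

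(b) Let $\omega_y(s)\le Cs^q$ for small $s$. Take $t=c\varepsilon^{q/(q-1)}$, where $c>0$ and $3^qCc^{q-1}\le G$. Then $t/\varepsilon\to0$, and $\omega_y(3t/\varepsilon)\le Gt$ for small $\varepsilon$. Lemma \ref{l-key} yields
\begin{equation}\label{lower}
\frac{d(\varepsilon)}{\varepsilon^{r(p,q)}}\ge\frac{Gc^{2-p}}2\cdot\frac{t^p}{\omega_x(3t)}.
\end{equation}
The right-hand side stays away from zero, because $f$ has order $p$ at $x$.

(c) Apply \eqref{lower} with $p=q=\tau$. Its right-hand side now tends to infinity. Hence $d(\varepsilon)/\varepsilon\to\infty$, contrary to \eqref{dist}.
\end{proof}

\section{Quasiconvex Programs with a Prescribed Gradient on the Solution Set}\label{s3}

We now prove converses to Theorems \ref{th-face} and \ref{th-nec}. Let $n\ge2$. Write the points of $\R^n$ as $(\xi,\eta)\in\R^{n-1}\times\R$, identify $\xi$ with $(\xi,0)$, and put $e_n=(0,1)$. The data in this section are a compact convex set $K\subset\R^{n-1}$, a nonempty face $F$ of $K$, and an affine function $\ell:F\to(0,\infty)$. By Theorem \ref{th-face}, placing $K$ in a hyperplane is no loss of generality.

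Recall that $f$ is \emph{semistrictly quasiconvex} iff $f(y)<f(x)$ implies $f<f(x)$ on the open segment between $x$ and $y$.

\begin{definition}
A function $f:\R^n\to\R$ is a \emph{realization} of $(K,F,\ell)$ iff
\begin{enumerate}
\item[(R1)] $f$ is Lipschitz, Fr\'echet differentiable, quasiconvex and semistrictly quasiconvex on $\R^n$;
\item[(R2)] $K$ is the set of minimizers of $f$ over $S=\{(\xi,\eta)\mid\eta\ge0\}$;
\item[(R3)] $\nabla f=e_n/\ell$ on $F$, and $\nabla f=0$ on $K\setminus F$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l-ext}
The function $\ell$ has an affine extension to $\R^{n-1}$ that is positive on $K$.
\end{lemma}
\begin{proof}
This is clear if $\ell$ is constant. Otherwise extend $\ell$ to $\aff F$. The set $E=\{\xi\in\aff F\mid\ell(\xi)\le0\}$ is a closed half-space of $\aff F$, and it is disjoint from $K$ because $K\cap\aff F=F$. Since $K$ is compact, some affine function $b$ is positive on $K$ and negative on $E$. Negativity on $E$ forces $b=\kappa\ell+\beta$ on $\aff F$, with $\kappa\ge0$ and $\beta<0$. Positivity on $F$ gives $\kappa>0$. The function $(b-\beta)/\kappa$ is the required extension.
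\end{proof}

Multiplying $f$ by a positive constant divides $\ell$ by that constant. So in proving existence we may assume that $\ell$ is defined on $\R^{n-1}$ and that $\ell\ge2$ on $K$.

The next step produces affine functions that equal $\ell$ on $F$ and tend to infinity on the rest of $K$. For a face that is not exposed, multiples of one supporting function do not suffice. We use Minkowski's centroid property (see \cite{bon34}): if $b^*$ is the centroid of a convex body $\mathcal A$ in an $n$-dimensional vector space, then $b^*+(b^*-b)/n\in\mathcal A$ for every $b\in\mathcal A$. It follows that a linear functional which is nonnegative on $\mathcal A$ takes at $b^*$ at least $1/(n+1)$ of its maximum over $\mathcal A$.

\begin{lemma}\label{l-aff}
Let $\ell\ge2$ on $K$. There are affine functions $a_N$ on $\R^{n-1}$, with coefficients locally Lipschitz in $N\in[0,\infty)$, and a constant $C$ such that
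\begin{enumerate}
\item[(A1)] $a_N\ge1$ on $K$ and $\norm{\nabla a_N}\le CN$ for all $N\ge0$;
\item[(A2)] $a_N=\ell$ on $F$ for all $N\ge1$;
\item[(A3)] $a_N(y)\to\infty$ as $N\to\infty$, for every $y\in K\setminus F$.
\end{enumerate}
If $F$ is of type $r$, then also $\liminf_{N\to\infty}N^{-1/r}a_N(y)>0$ for every $y\in K\setminus F$.
\end{lemma}
\begin{proof}
Fix $x_0\in\ri F$. For an integer $k\ge1$, let $\mathcal A_k$ be the set of affine functions $b$ on $\R^{n-1}$ such that
\[
b\ge0\text{ on }K,\qquad b(x_0)\le1,\qquad\norm{\nabla b}\le k.
\]
This is a compact convex set in an $n$-dimensional space, and the constant $1/2$ is an interior point of it. Let $b_k$ be its centroid.

Let $\pi$ be the orthogonal projection onto $\aff F$. Choose $R>0$ such that $F$ contains the ball in $\aff F$ with centre $x_0$ and radius $R$. Since $b_k\ge0$ on this ball and $b_k(x_0)\le1$, the function $b_k\circ\pi$ is $1/R$-Lipschitz. Hence $|b_k\circ\pi|\le M:=1+(\diam K)/R$ on $K$. Define
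\[
a_0=1,\qquad a_k=\ell+(b_k-b_k\circ\pi)/M\quad(k\ge1),
\]
and interpolate linearly between consecutive integers. For $k\ge1$ we have $a_k\ge1+b_k/M$ on $K$, $a_k=\ell$ on $F$, and $\norm{\nabla a_k}\le\norm{\nabla\ell}+2k$. This gives (A1) and (A2).

Let $y\in K\setminus F$, $\varepsilon>0$, $z=x_0+\varepsilon(x_0-y)$ and $d=\dist(z,K)$. Since $F$ is a face, $z\notin K$, so $d>0$. Projection of $z$ onto $K$ gives an affine function $g$ with $g\ge0$ on $K$, $\norm{\nabla g}=1$ and $g(z)=-d$. Then
\[
\varepsilon g(y)=(1+\varepsilon)g(x_0)+d\ge g(x_0)+d.
\]
If $kd\ge1$, the function $b=g/(g(x_0)+d)$ belongs to $\mathcal A_k$ and satisfies $b(y)\ge1/\varepsilon$. By the centroid property, $b_k(y)\ge1/((n+1)\varepsilon)$. Since $\lfloor N\rfloor\ge N/2$ for $N\ge1$, we conclude that
\[
a_N(y)\ge\frac1{(n+1)M\varepsilon}\quad\text{whenever }N\ge1\text{ and }N\,d_K(x_0,y;\varepsilon)\ge2.
\]
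As $\varepsilon$ is arbitrary, (A3) follows. If $d_K(x_0,y;\varepsilon)\ge c\varepsilon^r$ for small $\varepsilon$, the choice $\varepsilon=(2/(cN))^{1/r}$ proves the last claim.
\end{proof}

We define $f$ by prescribing its lower level sets, a method that goes back to de Finetti \cite{fin49} and Fenchel \cite{fen53}. The difficulty is to make these sets convex and strictly nested while keeping $f$ differentiable at the points of $F$.

\begin{lemma}\label{l-con}
Let $a_N$ be affine functions, with coefficients locally Lipschitz in $N\ge0$, that satisfy {\rm(A1)--(A3)}. Let $0<\alpha\le1$. Let $\nu:(0,\infty)\to(0,\infty)$ be nonincreasing and locally Lipschitz, with
\[
\nu(1)\ge1,\qquad\lim_{s\downarrow0}\nu(s)=\infty,\qquad\int_0^\infty(\nu+\nu^{1+\alpha})\,ds<\infty.
\]
Put $\Lambda(t)=\int_0^t\nu\,ds$. Then $(K,F,\ell)$ has a realization $f$, vanishing on $K$, with the following properties.
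\begin{enumerate}
\item[(a)] $\omega_x(t)=O(t\Lambda(t)+t^{1+\alpha})$ at every $x\in F$.
\item[(b)] If $f(x)=0$ and $x\notin F$, then $\nabla f(x)=0$. Moreover, as $v\to0$,
\begin{align*}
\int_0^{|f(x+v)|}a_{\nu(s)}(x)\,ds&=O(\norm v)\quad\text{if }x\in K,\\
\Lambda(|f(x+v)|)&=O(\norm v)\quad\text{if }x\notin K.
\end{align*}
\item[(c)] $\nabla f$ is locally $\alpha$-H\"older continuous on the open set $\{f\ne0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Below, $C$ denotes constants that do not depend on $s$, $t$ or $\xi$.

\emph{Step 1: auxiliary functions.} Let $H$ be the one-sided Huber function:
\[
H(\sigma)=\begin{cases}0,&\sigma\le0,\\ \sigma^2/2,&0\le\sigma\le1,\\ \sigma-1/2,&\sigma\ge1.\end{cases}
\]
It is convex, $0\le H'\le1$, $H'$ is $1$-Lipschitz, and $H(\sigma)\ge\sigma-1/2$. Put $D(\xi)=H(\dist(\xi,K))$. This function is convex and differentiable. Its gradient is the projection of $\xi-P_K\xi$ onto the unit ball, where $P_K$ is the projection onto $K$. So $\nabla D$ is $1$-Lipschitz and $\norm{\nabla D}\le1$. For $s>0$ define
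\[
\rho_s=H(1-a_{\nu(s)})+\nu(s)D,\qquad w_s=a_{\nu(s)}+\rho_s.
\]
Both functions are convex. By (A1), $\rho_s$ is nonnegative and vanishes exactly on $K$. Also,
\begin{equation}\label{w}
w_s=a_{\nu(s)}\ \text{ on }K,\qquad w_s\ge\tfrac12+\nu(s)D\ \text{ on }\R^{n-1}.
\end{equation}
The gradients of $\rho_s$ and $w_s$ are bounded by $C\nu(s)$ and are Lipschitz with constant $C(\nu(s)+\nu(s)^2)$. Taking a weighted geometric mean of these two bounds shows that they are $\alpha$-H\"older with constant $C(\nu(s)+\nu(s)^{1+\alpha})$, which is integrable in $s$.

At a fixed point of $F$, the value of $\rho_s$ is zero and that of $w_s$ is bounded in $s$. Together with the gradient bounds, this allows us to define
\[
\varphi(\xi)=\int_0^\infty\rho_s(\xi)\,ds,\qquad W(\xi,t)=\int_0^tw_{|s|}(\xi)\,ds\quad(t\in\R),
\]
and to differentiate in $\xi$ under the integral signs. The function $\varphi$ is convex, nonnegative and Lipschitz. It vanishes exactly on $K$ and has an $\alpha$-H\"older gradient. Therefore
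\begin{equation}\label{phi}
0\le\varphi(\xi)\le C\norm{\xi-\xi_0}^{1+\alpha}\quad\text{for }\xi_0\in K.
\end{equation}
For all $\xi$, $\xi'$ and $t$ we also have
\begin{equation}\label{W}
|W(\xi,t)-W(\xi',t)|\le C\Lambda(|t|)\norm{\xi-\xi'}.
\end{equation}

\emph{Step 2: definition of $f$.} Put $h(\xi,t)=W(\xi,t)-\varphi(\xi)$. By \eqref{w}, $h(\xi,t)-h(\xi,t')\ge(t-t')/2$ for $t\ge t'$. Hence the equation
\begin{equation}\label{def}
\eta=h(\xi,t)
\end{equation}
has exactly one solution $t=:f(\xi,\eta)$. Since $\Lambda$ is bounded, $h$ is Lipschitz in $\xi$ uniformly in $t$. It follows that
\[
\tfrac12|f(\xi,\eta)-f(\xi',\eta')|\le|\eta-\eta'|+C\norm{\xi-\xi'}.
\]
Thus $f$ is Lipschitz. It has the sign of $\eta+\varphi(\xi)$, which proves (R2).

\emph{Step 3: quasiconvexity.} We have
\[
h(\cdot,t)=\begin{cases}
\displaystyle\int_0^ta_{\nu(s)}\,ds-\int_t^\infty\rho_s\,ds,&t\ge0,\\[3mm]
\displaystyle-\int_0^{|t|}w_s\,ds-\varphi,&t\le0.
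\end{cases}
\]
In both cases $h(\cdot,t)$ is concave. So every lower level set $\{f\le t\}=\{\eta\le h(\xi,t)\}$ is convex. If $f(y)<f(x)=t$, then the convex function $\eta-h(\xi,t)$ is negative at $y$ and zero at $x$. It is therefore negative on the open segment between them. This proves semistrict quasiconvexity.

\emph{Step 4: points where $f\ne0$.} For $t\ne0$,
\[
\partial_th=w_{|t|}(\xi)\ge\tfrac12,\qquad\nabla_\xi h=\int_0^t\nabla w_{|s|}(\xi)\,ds-\nabla\varphi(\xi).
\]
These functions are locally $\alpha$-H\"older in $(\xi,t)$ on $\{t\ne0\}$. By the implicit function theorem, $f$ is differentiable on $\{f\ne0\}$, with $\nabla f=(-\nabla_\xi h,1)/\partial_th$ evaluated at $(\xi,f(\xi,\eta))$. This proves (c).

\emph{Step 5: points where $f=0$.} Such a point has the form $x=(\xi_0,-\varphi(\xi_0))$. It lies in $K$ or in $F$ exactly when $\xi_0$ does. Write $x+v=(\xi,\eta)$ and $t=f(x+v)$. Then $t=O(\norm v)$. Since $\Lambda$ is increasing and concave with $\Lambda(0)=0$, we get $\Lambda(|t|)=O(\Lambda(\norm v))$. Now \eqref{W} and \eqref{def} give
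\begin{equation}\label{zero}
W(\xi_0,t)=e_n^Tv+\varphi(\xi)-\varphi(\xi_0)+O\big(\norm v\Lambda(\norm v)\big).
\end{equation}

Let $\xi_0\in F$. By (A2) and \eqref{w}, $W(\xi_0,t)=\ell(\xi_0)t$ for $|t|\le1$. Using \eqref{phi}, we obtain
\[
\ell(\xi_0)f(x+v)=e_n^Tv+O\big(\norm v^{1+\alpha}+\norm v\Lambda(\norm v)\big).
\]
So $f$ is differentiable at $x$, $\nabla f(x)=e_n/\ell(x)$, and (a) holds.

Let $\xi_0\notin F$. The right-hand side of \eqref{zero} is $O(\norm v)$, so
\begin{equation}\label{flat}
\int_0^{|t|}w_s(\xi_0)\,ds=O(\norm v).
\end{equation}
By \eqref{w} and (A3), $w_s(\xi_0)\to\infty$ as $s\downarrow0$, whether or not $\xi_0\in K$. Hence $t=o(\norm v)$. That is, $f$ is differentiable at $x$ with zero gradient. Inserting \eqref{w} in \eqref{flat} gives the two estimates in (b). Conditions (R1) and (R3) are now verified as well.
\end{proof}

The first application shows that Theorem \ref{th-face} lists all restrictions when the solution set is compact. It also shows that the bound $t^2$ in Theorem \ref{th-nec}(a) cannot be enlarged by any factor tending to infinity.

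\begin{theorem}\label{th-real}
Let $K\subset\R^{n-1}$ be compact and convex, $F$ a nonempty face of $K$, and $\ell:F\to(0,\infty)$ affine. Let $\gamma:(0,1]\to[1,\infty)$ satisfy $\gamma(t)\to\infty$ as $t\downarrow0$. Then $(K,F,\ell)$ has a realization with $\omega_x(t)=O(t^2\gamma(t))$ at every $x\in F$.
\end{theorem}
\begin{proof}
Define
\[
\nu(s)=\inf_{0<\sigma\le1}\gamma(\sigma)\max\{1,(\sigma/s)^{1/3}\}\quad\text{for }0<s\le1,
\]
and $\nu(s)=\nu(1)/s^2$ for $s\ge1$. For $0<s'\le s\le1$ we have
\[
1\le\nu(s)\le\nu(s')\le(s/s')^{1/3}\nu(s).
\]
So $\nu$ is nonincreasing and locally Lipschitz, and $\nu+\nu^2$ is integrable. Treating $\sigma\le\sqrt s$ and $\sigma>\sqrt s$ separately gives
\[
\nu(s)\ge\min\Big\{\inf_{\sigma\le\sqrt s}\gamma(\sigma),\ s^{-1/6}\Big\}\to\infty\quad\text{as }s\downarrow0.
\]
Finally, $\nu(s)\le\gamma(t)(t/s)^{1/3}$ for $s\le t\le1$, whence $\Lambda(t)\le\frac32t\gamma(t)$. Apply Lemmas \ref{l-ext}--\ref{l-con} with $\alpha=1$.
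\end{proof}

\begin{theorem}\label{th-main}
Let $K\subset\R^{n-1}$ be compact and convex, $F$ a nonempty proper face of $K$, and $\ell:F\to(0,\infty)$ affine. Let $1<p<2$ and $q>1$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some problem {\rm(P)} has $\bar S=K$ and $\bar S_+=F$, with a Fr\'echet differentiable quasiconvex objective of order $p$ at each point of $F$ and of order $q$ at each point of $K\setminus F$.
\item[(ii)] The face $F$ is of type $q(2-p)/(q-1)$.
\item[(iii)] Some realization of $(K,F,\ell)$ has order $p$ at each point of $F$, order $q$ at each point of $K\setminus F$, and order $\min\{p,q\}$ at each point of $\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Theorem \ref{th-nec}(b).

Assume (ii), and put $r=r(p,q)$. Then $r\ge1$, so $q\le1/(p-1)$. After extending and rescaling $\ell$, take the functions $a_N$ of Lemma \ref{l-aff}. Put
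\[
\alpha=p-1,\qquad\nu(s)=s^{p-2}\ \ (0<s\le1),\qquad\nu(s)=s^{-2}\ \ (s\ge1).
\]
Near zero, $\nu(s)^{1+\alpha}=s^{-p(2-p)}$, and $p(2-p)=1-(p-1)^2<1$. So Lemma \ref{l-con} applies, with $\Lambda(t)=t^{p-1}/(p-1)$ for $t\le1$. By its parts (a) and (c), the realization $f$ has order $p$ on $F$ and on $\{f\ne0\}$.

Let $y\in K\setminus F$. By the last claim of Lemma \ref{l-aff}, there is $c>0$ such that
\[
a_{\nu(s)}(y)\ge cs^{(p-2)/r}=cs^{1/q-1}\quad\text{for small }s.
\]
Lemma \ref{l-con}(b) gives $|f(y+v)|^{1/q}=O(\norm v)$, so $f$ has order $q$ at $y$.

It remains to consider the zeros $x$ of $f$ outside $K$. There Lemma \ref{l-con}(b) gives $|f(x+v)|=O(\norm v^{1/(p-1)})=O(\norm v^q)$.
\end{proof}

\begin{corollary}\label{c-gold}
Let $K$, $F$, $\ell$ be as in Theorem \ref{th-main}, and let $\alpha>0$. A Fr\'echet differentiable quasiconvex program with $\bar S=K$, $\bar S_+=F$ and an objective of order $1+\alpha$ at every solution exists if and only if $\alpha<1$ and $F$ is of type $1/\alpha-\alpha$. In that case some realization of $(K,F,\ell)$ has order $1+\alpha$ at every point of $\R^n$.

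In particular, no such program exists if $1+\alpha>\tau$. If $1+\alpha=\tau$, then one exists if and only if $F$ is exposed.
\end{corollary}
\begin{proof}
The case $\alpha\ge1$ is excluded by Theorem \ref{th-nec}(a). For $\alpha<1$, apply Theorem \ref{th-main} with $p=q=1+\alpha$, so that $r(p,q)=1/\alpha-\alpha$. This number decreases with $\alpha$ and equals $1$ at $\alpha=\tau-1$. Now use \eqref{dist} and Lemma \ref{l-exposed}.
\end{proof}

Thus $o(t^\tau)$ cannot be replaced by $O(t^\tau)$ in Theorem \ref{th-nec}(c), even if the bound is required at every point of the space.

\begin{example}
Let $n=2$, $K=[0,1]$, $F=\{0\}$, $\ell=1$ and $0<\alpha<1$. The functions $a_N(\xi)=1+N\xi$ satisfy (A1)--(A3). Take $\nu$ as in the proof of Theorem \ref{th-main}, with $p=1+\alpha$. For $0\le\xi\le1$ and $0\le t\le1$, equation \eqref{def} becomes
\[
\eta=t+\xi t^\alpha/\alpha,\qquad t=f(\xi,\eta).
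\]
The solution set is a segment, but the gradient is nonzero at only one of its endpoints. At the origin, the term $\xi t^\alpha$ produces a remainder of order $1+\alpha$. At the other solutions, $f(\xi,\eta)\sim(\alpha\eta/\xi)^{1/\alpha}$ as $\eta\downarrow0$. Improving one of the exponents $1+\alpha$ and $1/\alpha$ worsens the other. They coincide when both equal $\tau$.
\end{example}

\begin{example}
Let $n=3$, $F=\{0\}$ and
\[
K=\{(\xi_1,\xi_2)\mid|\xi_1|\le1/2,\ \psi(\xi_1)\le\xi_2\le1\},
\]
where $\psi(\sigma)=0$ for $\sigma\ge0$ and $\psi(\sigma)=|\sigma|^m$ for $\sigma<0$, with $m>1$. Then $F$ is a face that is not exposed. Let $y\in K\setminus F$. If $y_2>0$, then $d_K(0,y;\varepsilon)\ge\varepsilon y_2$. If $y_2=0$, then $y_1>0$, and for small $\varepsilon$
\[
\psi(-\varepsilon y_1/2)\le d_K(0,y;\varepsilon)\le\psi(-\varepsilon y_1).
\]
So $F$ is of type $r$ exactly when $r\ge m$. By Corollary \ref{c-gold}, the largest order that a realization can have at all solutions is
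\[
1+\frac{\sqrt{m^2+4}-m}2.
\]
For $m=2$ it is $\sqrt2$. If instead $\psi(\sigma)=e^{1/\sigma}$ for $\sigma<0$, the same inequalities show that $F$ is of no type. Realizations still exist by Theorem \ref{th-real}, but there is no $p>1$ for which one of them has order $p$ at all solutions.
\end{example}

\section{Comparisons}\label{s4}

The closest earlier result is \cite[Lemma 2.6]{iva18}, the gradient alternative for continuously differentiable quasiconvex functions. Theorem \ref{th-face} gives it in the following form.

\begin{corollary}\label{c-iv}
In the setting of Section \ref{s2}, let $\bar x\in\bar S_+$. Suppose that $\bar x\in\ri\bar S$, or that the restriction of $\nabla f$ to $\bar S$ is continuous at $\bar x$. Then $\bar S_+=\bar S$, and the seven sets of Corollary \ref{c-sets} equal $\bar S$.
\end{corollary}
\begin{proof}
A face that meets $\ri\bar S$ is all of $\bar S$. In the second case, let $y\in\bar S\setminus\{\bar x\}$. The points of the open segment from $\bar x$ to $y$ that are close to $\bar x$ belong to the face $\bar S_+$. Hence $y\in\bar S_+$.
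\end{proof}

The proof in the arXiv version of \cite{iva18} passes to the limit in $\nabla f/\norm{\nabla f}$ at a point where the gradient is not yet known to be nonzero. The argument above avoids that step and confirms the statement.

The conditions in Theorem \ref{th-nec}(a) and (c) cover functions to which \cite{iva18} does not apply. For instance, $4\eta+\eta^2\sin(1/\eta)$, extended by zero to $\eta=0$, is quasiconvex and has order $2$ at every point, but its gradient is discontinuous. Conversely, a continuously differentiable function need not have any order $p>1$. The two thresholds therefore refer to the scale of pointwise remainders, and they complement the hypothesis of continuity.

In Mangasarian's theorem \cite{man88} for convex objectives, the function $\ell$ of Theorem \ref{th-face} is constant. The results of \cite{iva18} fix the direction of the gradient and leave its length open. The affine law for $1/\norm{\nabla f}$ is the familiar behaviour of linear fractional functions, such as the one in \cite[Example 2.1]{iva18}. When $F=K$, these functions already give every $\ell$: take $f=\eta/\ell(\xi)$ on $\Gamma=\{\ell(\xi)>0\}$, with $S=K\times[0,\infty)$. The new content of Section \ref{s3} is the case $F\ne K$.

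For a differentiable pseudoconvex objective, the alternative holds without continuity of the gradient \cite{iva13}. The realizations of proper faces show that this does not extend to Lipschitz, differentiable, semistrictly quasiconvex objectives. Such objectives belong to the class treated by Suzuki and Kuroiwa \cite{suz15} by means of the Greenberg--Pierskalla subdifferential
\[
\partial^{GP}f(x)=\{v\mid v^T(z-x)\ge0\Rightarrow f(z)\ge f(x)\}.
\]
By (R2), the vector $e_n$ belongs to $\partial^{GP}f(x)$ at every solution $x$. So their description recovers all of $K$, whereas the gradient descriptions based at a point of $F$ recover only $F$.

The same loss occurs in the Lagrange multiplier descriptions \cite[Theorems 3.1--3.3]{iva18}. The feasible set in (R2) is given by the single linear constraint $-\eta\le0$, so the Mangasarian--Fromovitz constraint qualification holds. The unique multiplier is $1/\ell(x)$ at $x\in F$ and zero at $x\in K\setminus F$. For $\bar x\in F$, the sets in those theorems are the intersections of the hyperplane $\{\eta=0\}$ with sets from Corollary \ref{c-sets}, and hence they equal $F$. By Corollary \ref{c-gold}, continuous differentiability cannot be replaced in those theorems by Fr\'echet differentiability, even for a Lipschitz objective of order $\tau$ at every point.

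\end{document}
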